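\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\wH}{\widetilde{H}}
\newcommand{\wS}{\widetilde{S}}
\newcommand{\n}[2]{\|#1\|_{#2}}

\title{A short proof of the optimality of additive Schwarz methods for the
$hp$-BEM: the hypersingular operator on triangular meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the overlapping Schwarz preconditioners of F\"uhrer,
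Melenk, Praetorius and Rieder for the hypersingular integral equation in 3D yield
condition numbers bounded independently of the mesh size and of the polynomial
degree $p$. As in their theorems, the meshes consist of shape regular flat
triangles, the degree is uniform, and the multilevel variants use newest vertex
bisection. On open surfaces and for $p\ge2$, no interior edge may join two
boundary vertices; otherwise the preconditioners are singular. The stable
decomposition is given by one explicit formula, and its uniformity in $p$ follows
from Bernstein's inequality for polynomials of one variable. The multilevel
estimates are proved as well.
\end{abstract}

\section{Introduction}

The boundary element method (BEM) turns the Neumann problem for the Laplacian
into an equation for the hypersingular integral operator. The resulting Galerkin
matrices deteriorate both when the mesh is refined and when the polynomial degree
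$p$ is raised, so iterative solvers need a preconditioner. For triangular surface
meshes, F\"uhrer, Melenk, Praetorius and Rieder
\cite[Theorems~5.3, 5.6, 5.10]{fmpr} showed that three additive Schwarz
preconditioners remove both effects. Their analysis imports two substantial
results: a $p$-uniform localization in $\wH^{1/2}$, later published in
\cite{kmr}, and the optimality of local multilevel diagonal scaling \cite{ffps}.

The present paper proves the three theorems without using either result. Let $u$
be a continuous piecewise polynomial of degree $p$, let $\varphi_z$ be the hat
function of the vertex $z$, and let $m_zu$ be the mean of $u$ over the patch of
$z$ (zero at boundary vertices). We use the splitting
\begin{equation}\label{eq:intro}
 u=\sum_z (m_zu)\,\varphi_z+\sum_z u_z,\qquad
 u_z=\varphi_z\,(u-m_zu)+\frac1p\,\varphi_z\,(z-x)\cdot\nabla u .
\end{equation}
The first term of $u_z$ is the usual partition of unity localization. It is
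stable, but has degree $p+1$. The second term cancels the excess degree, and it
sums to zero over $z$. To bound it, we write it as $1/p$ times the derivative at
$\tau=0$ of
\[
 \tau\mapsto u\bigl(x+\tau\,\varphi_z(x)(z-x)\bigr).
\]
This is a polynomial of degree at most $p$ in $\tau$. For $|\tau|\le1/2$ its
values are compositions of $u$ with uniformly bi-Lipschitz maps that preserve
every triangle, so they are controlled in $\wH^{1/2}$. By Bernstein's inequality
the derivative costs a factor $2p$, which the factor $1/p$ absorbs.

Localizations that are stable uniformly in $p$ go back to Pavarino
\cite{pavarino} for the FEM and to Heuer \cite{heuer} for the BEM. On their
tensor product meshes, Gau{\ss}--Lobatto interpolation restores the degree after
multiplication by a cut-off function. On simplices, Sch\"oberl, Melenk, Pechstein
and Zaglmayr \cite{smpz} treated $H^1$. Decompositions that are stable in both
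$L^2$ and $H^1$, and hence in $H^{1/2}$, are due to Falk and Winther \cite{fw} and
to Karkulik, Melenk and Rieder \cite{kmr}; recent work such as \cite{lz,fhmp}
builds on these two. They peel off vertex, edge and element contributions in
turn, using polynomial preserving averaging operators and estimates in weighted
norms. None of this is needed for \eqref{eq:intro}. On the other hand, these
constructions give more than the theorems of \cite{fmpr} require: their operators
act on all of $L^2$, and \cite{kmr} admits variable degrees and quadrilaterals.
We do not recover those features.

The algebra behind \eqref{eq:intro} is known. The map
$u\mapsto\varphi_z(u+p^{-1}(z-x)\cdot\nabla u)$ multiplies the barycentric
monomial $\lambda^\beta$, $|\beta|=p$, by $\beta_z/p$. It therefore coincides
with the decomposition operator of Diening, Storn and Tscherpel
\cite[Section~3.4]{dst}, who bounded it in $L^2$ in order to study the
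$L^2$-projection. Reducing a tangential Bernstein inequality to the univariate
one is also a familiar device in approximation theory, see, e.g., \cite{dp}. What
we believe to be new is the deformation argument above, and the stability of this
operator in $\wH^{1/2}$ that it gives.

For the piecewise linears on adaptive meshes we follow the established pattern of
telescoping quasi-interpolants and sorting hat functions by size
\cite{wuchen,cnx,ffps,fmp}. The observation that shortens this part is that the
plain patch means of Cl\'ement \cite{clement} suffice. No projection property is
required, because the patch spaces absorb the remainder, and the means change
only at those vertices which the preconditioner visits. We need neither auxiliary
uniform meshes nor a strengthened Cauchy--Schwarz inequality.

Section~\ref{sec:setting} fixes the setting and states a mesh condition for open
surfaces which is implicit in \cite{fmpr}. Section~\ref{sec:local} proves the
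stability of \eqref{eq:intro}. Section~\ref{sec:precond} treats the two-level
preconditioner (Theorem~\ref{thm:one}), its multilevel version
(Theorem~\ref{thm:two}), and the version with solvers on reference patches
(Theorem~\ref{thm:three}). The results we quote are all classical: the norm
equivalences \eqref{eq:slobodeckij} and \eqref{eq:energy}, the inequalities of
Poincar\'e, Friedrichs and Bernstein, the shape regularity of newest vertex
bisection, and the abstract Schwarz lemma.

Throughout, $a\lesssim b$ means $a\le Cb$, and $a\sim b$ means
$a\lesssim b\lesssim a$. The constant may depend on the geometry, on the fixed
stabilization parameter $\alpha$, and on the shape regularity. In
Sections~\ref{sec:multilevel} and~\ref{sec:reference} it may also depend on the
initial mesh. It never depends on $p$, on the mesh size, or on the number of
levels.

\section{The $hp$-BEM for the hypersingular equation}\label{sec:setting}

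\subsection{Sobolev norms and the integral operator}

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz polyhedron with connected
boundary. Let $\Gamma$ be either $\partial\Omega$ or a connected open subset of
$\partial\Omega$ with Lipschitz boundary. Functions on subsets of
$\partial\Omega$ are extended by zero, and $\nabla$ is the surface gradient.

For open $\omega\subseteq\Gamma$, we write $\n{\cdot}{0,\omega}$ for the
$L^2(\omega)$-norm, and $\wH^1(\omega)$ for the space of functions in
$H^1(\partial\Omega)$ that vanish outside $\omega$. Its norm
$\n{\cdot}{1,\omega}$ is the full $H^1$-norm if $\omega=\Gamma$, and is
$\n{\nabla\cdot}{0,\omega}$ if $\omega$ is a vertex patch. The space
$\wH^{1/2}(\omega)$ is defined by interpolation:
\[
 \K_\omega(t,u):=\inf_{v\in\wH^1(\omega)}
   \bigl(\n{u-v}{0,\omega}+t\,\n{v}{1,\omega}\bigr),\qquad
 \n{u}{1/2,\omega}^2:=\int_0^\infty t^{-2}\,\K_\omega(t,u)^2\,dt .
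\]
If a linear operator $A$ has norm at most $M$ both from $L^2(\omega)$ to
$L^2(\omega')$ and from $\wH^1(\omega)$ to $\wH^1(\omega')$, then
$\K_{\omega'}(t,Au)\le M\K_\omega(t,u)$. Hence
$\n{Au}{1/2,\omega'}\le M\n{u}{1/2,\omega}$. For $u\in\wH^{1/2}(\Gamma)$ one has
\cite[Chapter~3, Appendix~B]{mclean}
\begin{equation}\label{eq:slobodeckij}
 \n{u}{1/2,\Gamma}^2\sim\n{u}{0,\Gamma}^2+
 \int_{\partial\Omega}\int_{\partial\Omega}
 \frac{|u(x)-u(y)|^2}{|x-y|^3}\,ds_x\,ds_y .
\end{equation}

The hypersingular operator and its stabilized bilinear form are
\[
 Du(x):=-\partial_{n_x}\int_\Gamma\partial_{n_y}\frac{1}{4\pi|x-y|}\,u(y)\,ds_y,
 \qquad
 a(u,v):=\langle Du,v\rangle+\alpha^2\langle u,1\rangle\langle v,1\rangle,
\]
where $\alpha>0$ is fixed if $\Gamma=\partial\Omega$, and $\alpha=0$ otherwise.
The form $a$ is symmetric and satisfies \cite{mclean,ss}
\begin{equation}\label{eq:energy}
 a(u,u)\sim\n{u}{1/2,\Gamma}^2\qquad\text{for all }u\in\wH^{1/2}(\Gamma).
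\end{equation}

\subsection{Meshes and discrete spaces}

Let $\T$ be a regular triangulation of $\overline\Gamma$ into closed flat
triangles. We assume that it is $\gamma$-shape regular, that is,
$h_K^2\le\gamma|K|$ for all $K\in\T$, where $h_K:=\operatorname{diam}K$. Let $\N$
be the set of all vertices and $\V:=\N\setminus\partial\Gamma$; we assume
$\V\ne\emptyset$. For $z\in\N$, the patch $\omega_z$ is the interior of the union
of the triangles containing $z$, its diameter is $h_z$, and $\varphi_z$ is the
hat function on $\overline\Gamma$. Each triangle belongs to three patches. Each
patch consists of a bounded number of triangles, all with $h_K\sim h_z$, and
$|\nabla\varphi_z|\lesssim h_z^{-1}$.

For $p\ge1$, let $\wS^p(\T)$ be the space of continuous piecewise polynomials of
degree at most $p$ that vanish on $\partial\Gamma$. Its local subspaces are
\[
 \VV^p_z:=\wS^p(\T)\cap\wH^1(\omega_z),\qquad z\in\N .
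\]
Functions in $\wH^1(\omega_z)$ vanish on every edge that does not contain $z$.

The preconditioners of \cite{fmpr} use $\wS^1(\T)$ and the spaces $\VV^p_z$ with
$z\in\V$ only. These spaces can span $\wS^p(\T)$ only under the condition
\begin{equation}\label{eq:H}
 p=1,\quad\text{or every edge not contained in $\partial\Gamma$ has an endpoint
 in $\V$.}\tag{H}
\end{equation}

\begin{remark}\label{rem:H}
Condition \eqref{eq:H} always holds on closed surfaces. Suppose that it fails
because of an edge $[b,b']$. Then $\varphi_b\varphi_{b'}\in\wS^p(\T)$ is nonzero
on this edge, whereas all functions in $\wS^1(\T)$ and in $\VV^p_z$, $z\in\V$,
vanish there. All three preconditioners are then singular. Thus \eqref{eq:H}
excludes no case in which the theorems of \cite{fmpr} can hold.
\end{remark}

\section{Localization in $\wH^{1/2}(\Gamma)$}\label{sec:local}

\subsection{Estimates on vertex patches}

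Set $m_zu:=|\omega_z|^{-1}\int_{\omega_z}u$ for $z\in\V$, and $m_zu:=0$ for
$z\in\N\setminus\V$. Since the hat functions sum to one, the Cl\'ement operator
$J$ satisfies
\begin{equation}\label{eq:J}
 Ju:=\sum_{z\in\V}(m_zu)\,\varphi_z\in\wS^1(\T),\qquad
 u-Ju=\sum_{z\in\N}\varphi_z\,(u-m_zu).
\end{equation}
For $u\in L^2(\Gamma)$, $v\in\wH^1(\Gamma)$ and $z\in\N$,
\begin{equation}\label{eq:poincare}
 \n{u-m_zu}{0,\omega_z}\le\n{u}{0,\omega_z},\qquad
 \n{v-m_zv}{0,\omega_z}\lesssim h_z\,\n{\nabla v}{0,\omega_z}.
\end{equation}
The second bound is Poincar\'e's inequality if $z\in\V$. Otherwise it is
Friedrichs' inequality, because $v$ vanishes on an edge at $z$.

\begin{lemma}\label{lem:patch}
\begin{enumerate}[(i)]
\item For $z\in\N$, let $A_z:L^2(\Gamma)\to L^2(\omega_z)$ be linear and map
$\wH^1(\Gamma)$ into $\wH^1(\omega_z)$. Suppose that, for all $u\in L^2(\Gamma)$
and $v\in\wH^1(\Gamma)$,
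\[
 \n{A_zu}{0,\omega_z}\le M\n{u}{0,\omega_z},\qquad
 \n{\nabla A_zv}{0,\omega_z}\le M\n{\nabla v}{0,\omega_z}.
\]
Then $\sum_z\n{A_zu}{1/2,\omega_z}^2\le3M^2\n{u}{1/2,\Gamma}^2$ for all
$u\in\wH^{1/2}(\Gamma)$.
\item Arbitrary functions $v_z\in\wH^{1/2}(\omega_z)$, $z\in\N$, satisfy
\[
 \Bigl\|\sum_z v_z\Bigr\|_{1/2,\Gamma}^2\lesssim\sum_z\n{v_z}{1/2,\Gamma}^2,
 \qquad \n{v_z}{1/2,\Gamma}\lesssim\n{v_z}{1/2,\omega_z}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For every $v\in\wH^1(\Gamma)$ we have
$\K_{\omega_z}(t,A_zu)\le M(\n{u-v}{0,\omega_z}+t\n{\nabla v}{0,\omega_z})$.
Take the $\ell^2$-norm over $z$, use that each triangle lies in three patches,
and minimize over $v$. This gives
$\sum_z\K_{\omega_z}(t,A_zu)^2\le3M^2\K_\Gamma(t,u)^2$. Now integrate.

(ii) For almost all $x,y$, at most three of the numbers $v_z(x)$ and at most six
of the numbers $v_z(x)-v_z(y)$ are nonzero. The first bound follows from the
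Cauchy--Schwarz inequality under the integrals in \eqref{eq:slobodeckij}; this
count is also used in \cite{fhmp}. The second bound follows by interpolation,
since $\n{v}{0,\omega_z}\lesssim h_z\n{\nabla v}{0,\omega_z}$ on
$\wH^1(\omega_z)$ and $h_z\le\operatorname{diam}\Gamma$.
\end{proof}

\subsection{A Bernstein inequality}

Bernstein's inequality states that $|P'(0)|\le p\max_{[-1,1]}|P|$ for real
polynomials $P$ of degree at most $p$ \cite[Chapter~4, \S1]{dl}. Let $q$ be a
polynomial of degree at most $p$ with coefficients in a normed space $Y$. Taking
$P(s)=f(q(s/2))$, with $f$ in the unit ball of the dual of $Y$, we obtain
\begin{equation}\label{eq:bernstein}
 \n{q'(0)}{Y}\le2p\max_{|\tau|\le1/2}\n{q(\tau)}{Y}.
\end{equation}
For $u\in\wS^p(\T)$ and $z\in\N$ define, triangle by triangle,
\[
 X_zu(x):=\varphi_z(x)\,(z-x)\cdot\nabla u(x).
\]
The next lemma is the only estimate in the paper that involves $p$.

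\begin{lemma}\label{lem:bernstein}
Every $u\in\wS^p(\T)$ satisfies $X_zu\in\wH^1(\omega_z)$ for all $z\in\N$, and
\[
 \sum_{z\in\N}\n{X_zu}{1/2,\omega_z}^2\lesssim p^2\,\n{u}{1/2,\Gamma}^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: deformation of a patch.} For $|\tau|\le1/2$ and
$x\in\overline\Gamma$ set
\[
 \Psi_{z,\tau}(x):=x+\tau\,\varphi_z(x)\,(z-x).
\]
This map is continuous, and it is the identity on the triangles that do not
contain $z$. On a triangle $K\ni z$, write $x=y+r(z-y)$, where $y$ lies on the
edge opposite $z$ and $r=\varphi_z(x)\in[0,1]$. Then $\Psi_{z,\tau}$ keeps $y$
and replaces $r$ by $r+\tau r(1-r)$, which is an increasing bijection of $[0,1]$.
So $\Psi_{z,\tau}$ maps $K$ and each of its edges bijectively onto itself, and it
fixes the edge opposite $z$ pointwise. Its derivative in the plane of $K$ is
\[
 \Psi_{z,\tau}'(x)=(1-\tau r)\,\mathrm{Id}+\tau\,(z-x)\,(\nabla\varphi_z)^T .
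\]
From $|z-x|\,|\nabla\varphi_z|\lesssim1$ and $(z-x)\cdot\nabla\varphi_z=1-r$ we
get
\begin{equation}\label{eq:jacobian}
 |\Psi_{z,\tau}'|\lesssim1,\qquad
 \det\Psi_{z,\tau}'=(1-\tau r)\bigl(1+\tau(1-2r)\bigr)\ge\tfrac14 .
\end{equation}

\emph{Step 2: bounds that do not involve $p$.} Let
$A_{z,\tau}v:=v\circ\Psi_{z,\tau}-v$. By \eqref{eq:jacobian} and a change of
variables,
\[
 \n{A_{z,\tau}v}{0,K}\le3\,\n{v}{0,K},\qquad
 \n{\nabla A_{z,\tau}v}{0,K}\lesssim\n{\nabla v}{0,K}
\]
for $v\in L^2(K)$ and $v\in H^1(K)$, respectively. Let $v\in\wH^1(\Gamma)$. Since
$\Psi_{z,\tau}$ is continuous and preserves edges, the traces of $A_{z,\tau}v$
match across edges. They vanish on $\partial\Gamma$ and on the edges opposite
$z$. Hence $A_{z,\tau}v\in\wH^1(\omega_z)$, and Lemma~\ref{lem:patch}(i) yields
\begin{equation}\label{eq:uniform}
 \sum_{z\in\N}\n{A_{z,\tau}u}{1/2,\omega_z}^2\lesssim\n{u}{1/2,\Gamma}^2
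 \qquad\text{uniformly in }|\tau|\le1/2 .
\end{equation}

\emph{Step 3: differentiation in $\tau$.} For $x\in K$, the point
$\Psi_{z,\tau}(x)$ stays in $K$ and is an affine function of $\tau$. As $u|_K$ is
a polynomial of degree at most $p$, so is $\tau\mapsto A_{z,\tau}u(x)$. Its
derivative at $\tau=0$ is $X_zu(x)$. The coefficients of this polynomial are
fixed linear combinations of its values at $p+1$ points of $[-1/2,1/2]$. As
functions of $x$ they therefore belong to $\wH^1(\omega_z)$, and in particular
$X_zu$ does. Now apply \eqref{eq:bernstein} to
$q(\tau):=(A_{z,\tau}u)_{z\in\N}$ in the space
$Y:=\prod_z\wH^{1/2}(\omega_z)$, equipped with the $\ell^2$-product norm, and use
\eqref{eq:uniform}.
\end{proof}

\subsection{The stable decomposition}

\begin{proposition}\label{prop:local}
For $u\in\wS^p(\T)$ and $z\in\N$ let $u_z:=\varphi_z(u-m_zu)+p^{-1}X_zu$. Then
$u_z\in\VV^p_z$, and
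\begin{equation}\label{eq:stable}
 u=Ju+\sum_{z\in\N}u_z,\qquad
 \n{Ju}{1/2,\Gamma}^2+\sum_{z\in\N}\n{u_z}{1/2,\omega_z}^2
 \lesssim\n{u}{1/2,\Gamma}^2 .
\end{equation}
\end{proposition}

\begin{proof}
Barycentric coordinates satisfy $\sum_z\varphi_z(x)(z-x)=0$. Hence
$\sum_zX_zu=0$, and the identity in \eqref{eq:stable} follows from \eqref{eq:J}.

On a triangle $K\ni z$ write $u=\sum_{j=0}^pw_j$, with $w_j$ homogeneous of
degree $j$ in $x-z$. Euler's identity $(x-z)\cdot\nabla w_j=jw_j$ gives
\[
 u_z=\varphi_z\Bigl(\sum_{j=0}^{p-1}\bigl(1-\tfrac jp\bigr)w_j-m_zu\Bigr)
 \qquad\text{on }K,
\]
so $u_z$ has degree at most $p$.

The operators $A_zv:=\varphi_z(v-m_zv)$ map $\wH^1(\Gamma)$ into
$\wH^1(\omega_z)$. By \eqref{eq:poincare} and
$|\nabla\varphi_z|\lesssim h_z^{-1}$, they satisfy the hypotheses of
Lemma~\ref{lem:patch}(i) with $M\lesssim1$. Together with
Lemma~\ref{lem:bernstein}, this shows $u_z\in\VV^p_z$ and bounds the sum in
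\eqref{eq:stable}. Finally, $Ju=u-\sum_zu_z$ is bounded by
Lemma~\ref{lem:patch}(ii).
\end{proof}

On a closed surface we have $\N=\V$, and nothing more is needed. On an open
surface, the terms $u_z$ with $z\in\partial\Gamma$ must be passed on to interior
vertices. We do this by reflection across edges, the device used for the edge
contributions in \cite{fmpr,kmr}.

\begin{corollary}\label{cor:interior}
Assume \eqref{eq:H}. For every $u\in\wS^p(\T)$ there are $v_z\in\VV^p_z$,
$z\in\V$, with
\[
 u=Ju+\sum_{z\in\V}v_z,\qquad
 \n{Ju}{1/2,\Gamma}^2+\sum_{z\in\V}\n{v_z}{1/2,\omega_z}^2
 \lesssim\n{u}{1/2,\Gamma}^2 .
\]
\end{corollary}

\begin{proof}
Let $b\in\N\setminus\V$. If $p=1$, then $\VV^1_b=\{0\}$ and there is nothing to
pass on. So let $p\ge2$. The triangles at $b$ form a fan
$K_i=\operatorname{conv}\{b,y_{i-1},y_i\}$, $i=1,\dots,n$. Of the edges
$[b,y_i]$, only the first and the last lie in $\partial\Gamma$. By \eqref{eq:H},
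we have $y_1,\dots,y_{n-1}\in\V$. Moreover $n\ge2$: otherwise \eqref{eq:H} would
put all three edges of $K_1$ in $\partial\Gamma$, which forces $\V=\emptyset$.

Let $F_i:K_{i+1}\to K_i$ be the affine map that fixes $b$ and $y_i$ and sends
$y_{i+1}$ to $y_{i-1}$. Given $w\in L^2(\omega_b)$, put $r_1:=w$ and, for
$i=1,\dots,n-2$,
\[
 w_i:=\begin{cases}r_i&\text{on }K_i,\\ r_i\circ F_i&\text{on }K_{i+1},\\
 0&\text{elsewhere,}\end{cases}\qquad r_{i+1}:=r_i-w_i .
\]
Finally put $w_{n-1}:=r_{n-1}$. Then $w=\sum_iw_i$, and $r_i$ vanishes on
$K_1,\dots,K_{i-1}$. Thus each $w_i$ is supported in
$K_i\cup K_{i+1}\subset\overline{\omega_{y_i}}$.

If $r_i\in\wH^1(\omega_b)$ with $i\le n-2$, then $r_i$ has zero trace on
$[b,y_{i-1}]$ and on $[y_{i-1},y_i]$. Hence $w_i$ has matching traces on
$[b,y_i]$ and zero trace on the other four edges of $K_i$ and $K_{i+1}$, so
$w_i,r_{i+1}\in\wH^1(\omega_b)$. By induction and shape regularity, the linear
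maps $w\mapsto w_i$ are uniformly bounded from $L^2(\omega_b)$ to
$L^2(\omega_{y_i})$ and from $\wH^1(\omega_b)$ to $\wH^1(\omega_{y_i})$.
Interpolation gives $\n{w_i}{1/2,\omega_{y_i}}\lesssim\n{w}{1/2,\omega_b}$. These
maps also send $\VV^p_b$ into $\VV^p_{y_i}$.

For each boundary vertex $b$, split $w=u_b$ in this way and add $w_i$ to
$u_{y_i}$. Every vertex gives or receives a bounded number of pieces, so the
claim follows from \eqref{eq:stable}.
\end{proof}

\section{Preconditioners that are robust in $h$ and $p$}\label{sec:precond}

\subsection{The additive Schwarz framework}

Fix any basis of $\wS^p(\T)$, and let $\mathbf D$ be the Galerkin matrix of $a$.
Consider subspaces $\VV_i\subset\wS^p(\T)$ with embedding matrices $R_i^T$, and
scalar products $a_i$ on $\VV_i$ with matrices $\mathbf A_i$. The associated
preconditioner is $B^{-1}:=\sum_iR_i^T\mathbf A_i^{-1}R_i$. We use the standard
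criterion \cite[Chapter~2]{tw}.

\begin{proposition}\label{prop:schwarz}
Suppose that
\begin{enumerate}[(a)]
\item each $u\in\wS^p(\T)$ can be written as $u=\sum_iv_i$ with $v_i\in\VV_i$ and
$\sum_ia_i(v_i,v_i)\le C_0\,a(u,u)$;
\item $a(\sum_iv_i,\sum_iv_i)\le C_1\sum_ia_i(v_i,v_i)$ for all $v_i\in\VV_i$.
\end{enumerate}
Then the spectrum of $B^{-1}\mathbf D$ lies in $[C_0^{-1},C_1]$. In particular,
the spectral condition number satisfies $\kappa(B^{-1}\mathbf D)\le C_0C_1$.
\end{proposition}

\subsection{The two-level preconditioner}

Let $\mathbf D_h$ and $\mathbf D_z$ be the Galerkin matrices of $a$ on
$\wS^1(\T)$ and on $\VV^p_z$, and let $R_h^T$ and $R_z^T$ be the embeddings.

\begin{theorem}[{\cite[Theorem~5.3]{fmpr}}]\label{thm:one}
Let $\T$ be a regular, $\gamma$-shape regular triangulation of $\Gamma$, let
$p\ge1$, and assume \eqref{eq:H}. Define
\[
 B_1^{-1}:=R_h^T\mathbf D_h^{-1}R_h+\sum_{z\in\V}R_z^T\mathbf D_z^{-1}R_z .
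\]
Then the spectrum of $B_1^{-1}\mathbf D$ lies in an interval $[c,C]$, where
$c,C>0$ depend only on $\Gamma$, $\alpha$ and $\gamma$. In particular,
$\kappa(B_1^{-1}\mathbf D)\le C/c$.
\end{theorem}

\begin{proof}
By \eqref{eq:energy} and Lemma~\ref{lem:patch}(ii), the local forms $a_z:=a$
satisfy
\begin{equation}\label{eq:between}
 \n{v}{1/2,\Gamma}^2\lesssim a_z(v,v)\lesssim\n{v}{1/2,\omega_z}^2
 \qquad\text{for all }v\in\VV^p_z .
\end{equation}
We verify Proposition~\ref{prop:schwarz}, replacing $a(u,u)$ by
$\n{u}{1/2,\Gamma}^2$ throughout. Corollary~\ref{cor:interior} and the upper
bound in \eqref{eq:between} give (a). For $v_h\in\wS^1(\T)$ and $v_z\in\VV^p_z$,
Lemma~\ref{lem:patch}(ii) and the lower bound in \eqref{eq:between} give
\begin{equation}\label{eq:upper}
 \Bigl\|v_h+\sum_{z\in\V}v_z\Bigr\|_{1/2,\Gamma}^2
 \lesssim\n{v_h}{1/2,\Gamma}^2+\sum_{z\in\V}a_z(v_z,v_z),
\end{equation}
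which is (b).
\end{proof}

\subsection{Local multilevel scaling on adaptive meshes}\label{sec:multilevel}

Let $\T_0,\dots,\T_L=\T$ be regular triangulations obtained by newest vertex
bisection (NVB), with arbitrary marking. As in \cite{fmpr}, one step either keeps
a triangle or splits it into two, three or four sons by at most two successive
bisections. These meshes are uniformly shape regular, with a constant determined
by $\T_0$ \cite{stevenson}. An index $\ell$ indicates that an object belongs to
$\T_\ell$. The patches of a fixed vertex can only shrink as $\ell$ grows. Set
$\widetilde\V_0:=\V_0$ and
\[
 \widetilde\V_\ell:=(\V_\ell\setminus\V_{\ell-1})\cup
 \{z\in\V_{\ell-1}:\omega_{\ell,z}\subsetneq\omega_{\ell-1,z}\},\qquad\ell\ge1 .
\]
Let $I:=\{(\ell,z):0\le\ell\le L,\ z\in\widetilde\V_\ell\}$, and write
$\phi_i:=\varphi_{\ell,z}$ for $i=(\ell,z)\in I$. The multilevel preconditioner
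replaces $\wS^1(\T)$ by the one-dimensional spaces spanned by the $\phi_i$.

We sort these functions by size. The \emph{generation} of a triangle is the
number of bisections that lead to it from $\T_0$. Bisection halves the area, so
triangles of generation $k$ have diameter $\sim t_k:=2^{-k/2}$. Distinct
triangles of the same generation have disjoint interiors, even if they belong to
different meshes.

For $i=(\ell,z)\in I$, choose a triangle $K_i\in\T_\ell\setminus\T_{\ell-1}$ with
vertex $z$, where $\T_{-1}:=\emptyset$. Such a triangle exists, since otherwise
$z$ would be an old vertex with an unchanged patch. A triangle is new on only one
level and has three vertices, so the map $i\mapsto K_i$ is at most three-to-one.
Let $I_k$ be the set of those $i$ for which $K_i$ has generation $k$, and put
$h_i:=t_k$ for $i\in I_k$. Note that $I_0=\{0\}\times\V_0$.

For $\ell\ge1$, let $K_i'\in\T_{\ell-1}$ be the father of $K_i$; its diameter is
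also $\sim h_i$. Put $U_i:=\{x\in\Gamma:|x-z|<C_*h_i\}$. We choose
$C_*\lesssim1$ so large that $U_i$ contains the $\T_\ell$-patches of the vertices
of $K_i$ and, if $\ell\ge1$, the $\T_{\ell-1}$-patches of the vertices of $K_i'$.
Then
\begin{equation}\label{eq:overlap}
 \#\{i\in I_k:x\in U_i\}\lesssim1
 \qquad\text{for all }x\in\Gamma,\ k\ge0 .
\end{equation}
Indeed, the corresponding triangles $K_i$ have area $\sim t_k^2$ and disjoint
interiors, apart from at most threefold repetition. They all lie within distance
$\lesssim t_k$ of $x$, and that part of $\partial\Omega$ has area
$\lesssim t_k^2$.

\begin{lemma}\label{lem:multilevel}
\begin{enumerate}[(i)]
\item All real coefficients $c_i$ satisfy
$\n{\sum_{i\in I}c_i\phi_i}{1/2,\Gamma}^2\lesssim\sum_{i\in I}h_ic_i^2$.
Moreover, $a(\phi_i,\phi_i)\sim h_i$.
\item For every $u\in\wH^{1/2}(\Gamma)$ there are coefficients $c_i$ with
$J_Lu=\sum_{i\in I}c_i\phi_i$ and
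$\sum_{i\in I}h_ic_i^2\lesssim\n{u}{1/2,\Gamma}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\K_\Gamma(t,u)$ is nondecreasing in $t$, we have, with $t_j=2^{-j/2}$,
\begin{equation}\label{eq:dyadic}
 \n{u}{1/2,\Gamma}^2\sim\sum_{j\in\mathbb Z}t_j^{-1}\,\K_\Gamma(t_j,u)^2 .
\end{equation}

\emph{Proof of (i).} Let $v_k:=\sum_{i\in I_k}c_i\phi_i$ and
$\sigma_k^2:=\sum_{i\in I_k}h_ic_i^2$. By \eqref{eq:overlap}, we have
$\n{v_k}{0,\Gamma}\lesssim t_k^{1/2}\sigma_k$ and
$\n{v_k}{1,\Gamma}\lesssim t_k^{-1/2}\sigma_k$. Therefore
\[
 t_j^{-1/2}\,\K_\Gamma\Bigl(t_j,\sum_kv_k\Bigr)
 \le t_j^{-1/2}\sum_k\min\bigl\{\n{v_k}{0,\Gamma},\,t_j\n{v_k}{1,\Gamma}\bigr\}
 \lesssim\sum_k2^{-|j-k|/4}\sigma_k .
\]
Young's convolution inequality and \eqref{eq:dyadic} give the first claim. In
particular, $\n{\phi_i}{1/2,\Gamma}^2\lesssim h_i$. Conversely, restricting the
double integral in \eqref{eq:slobodeckij} to $K_i\times K_i$ shows
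\[
 \n{\phi_i}{1/2,\Gamma}^2\gtrsim
 h_i^{-3}\int_{K_i}\int_{K_i}|\phi_i(x)-\phi_i(y)|^2\,ds_x\,ds_y
 \sim h_i^{-3}|K_i|^2\sim h_i .
\]
Now use \eqref{eq:energy}.

\emph{Proof of (ii).} For $u\in L^2(\Gamma)$ let
$d_\ell:=J_\ell u-J_{\ell-1}u\in\wS^1(\T_\ell)$, with $J_{-1}:=0$. At a vertex
$z\in\V_\ell\setminus\widetilde\V_\ell$, both operators take the mean over the
same set, so $d_\ell(z)=0$. Summing over $\ell$, we obtain
\[
 J_Lu=\sum_{i\in I}c_i(u)\,\phi_i,\qquad
 c_i(u):=d_\ell(z)\quad\text{for }i=(\ell,z).
\]
Let $i\in I_k$ with $k\ge1$. As $d_\ell$ is affine on $K_i\subset K_i'$,
\[
 t_k|c_i(u)|\lesssim\n{d_\ell}{0,K_i}
 \le\n{u-J_\ell u}{0,K_i}+\n{u-J_{\ell-1}u}{0,K_i'} .
\]
By \eqref{eq:J} and \eqref{eq:poincare}, the right-hand side is
$\lesssim\n{u}{0,U_i}$. If $u\in\wH^1(\Gamma)$, it is also
$\lesssim t_k\n{\nabla u}{0,U_i}$. Hence, by \eqref{eq:overlap}, the seminorm
$N_k(u):=t_k(\sum_{i\in I_k}c_i(u)^2)^{1/2}$ satisfies
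\[
 N_k(u)\lesssim\n{u}{0,\Gamma}\quad\text{on }L^2(\Gamma),\qquad
 N_k(v)\lesssim t_k\n{v}{1,\Gamma}\quad\text{on }\wH^1(\Gamma).
\]
Both bounds hold for $k=0$ too, because then $t_0=1$ and the $c_i(u)$ are means
over patches of $\T_0$. From $N_k(u)\le N_k(u-v)+N_k(v)$ we conclude that
$N_k(u)\lesssim\K_\Gamma(t_k,u)$. Finally, \eqref{eq:dyadic} gives
\[
 \sum_{i\in I}h_ic_i(u)^2=\sum_{k\ge0}t_k^{-1}N_k(u)^2
 \lesssim\n{u}{1/2,\Gamma}^2 .\qedhere
\]
\end{proof}

Let $R_i^T$ be the coefficient vector of $\phi_i$ in the basis of $\wS^p(\T)$.

\begin{theorem}[{\cite[Theorem~5.6]{fmpr}}]\label{thm:two}
Let $\T=\T_L$ arise from a regular triangulation $\T_0$ by NVB as above, let
$p\ge1$, and assume \eqref{eq:H} for $\T$. Define
\[
 B_2^{-1}:=\sum_{i\in I}\frac{R_i^TR_i}{a(\phi_i,\phi_i)}
 +\sum_{z\in\V}R_z^T\mathbf D_z^{-1}R_z .
\]
Then the spectrum of $B_2^{-1}\mathbf D$ lies in an interval $[c,C]$, where
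$c,C>0$ depend only on $\Gamma$, $\alpha$ and $\T_0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:multilevel}(i), we have
$a(c_i\phi_i,c_i\phi_i)\sim h_ic_i^2$. For condition (a) of
Proposition~\ref{prop:schwarz}, take the splitting of
Corollary~\ref{cor:interior}, use \eqref{eq:between} for the patch terms, and
expand $Ju=J_Lu$ by Lemma~\ref{lem:multilevel}(ii). For condition (b), apply
\eqref{eq:upper} with $v_h=\sum_ic_i\phi_i$, followed by
Lemma~\ref{lem:multilevel}(i).
\end{proof}

\subsection{Local solvers on reference patches}\label{sec:reference}

Let $z\in\V$, and suppose that $\omega_z$ consists of $n$ triangles. Let
$\widehat\omega_z\subset\mathbb R^2$ be the regular $n$-gon of circumradius one,
divided into $n$ triangles at its center. Let
$F_z:\widehat\omega_z\to\omega_z$ be a homeomorphism that maps these triangles
affinely onto those of the patch. With the hypersingular operator $\widehat D$ of
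the flat screen $\widehat\omega_z$, define
\[
 \widehat a_z(v,w):=\bigl\langle\widehat D(v\circ F_z),\,w\circ F_z\bigr\rangle,
 \qquad v,w\in\VV^p_z,
\]
and let $\widehat{\mathbf D}_z$ be the matrix of this form. Up to a change of
basis, it depends only on $n$ and $p$.

\begin{theorem}[{\cite[Theorem~5.10]{fmpr}}]\label{thm:three}
Under the assumptions of Theorem~\ref{thm:two}, define
\[
 B_3^{-1}:=\sum_{i\in I}\frac{R_i^TR_i}{a(\phi_i,\phi_i)}
 +\sum_{z\in\V}h_z^{-1}R_z^T\widehat{\mathbf D}_z^{-1}R_z .
\]
Then the spectrum of $B_3^{-1}\mathbf D$ lies in an interval $[c,C]$, where
$c,C>0$ depend only on $\Gamma$, $\alpha$ and $\T_0$.
\end{theorem}

\begin{proof}
Write $\widehat v:=v\circ F_z$. Scaling gives
$\n{v}{0,\omega_z}\sim h_z\n{\widehat v}{0,\widehat\omega_z}$ and
$\n{\nabla v}{0,\omega_z}\sim\n{\nabla\widehat v}{0,\widehat\omega_z}$. Thus
$\K_{\omega_z}(t,v)\sim h_z\K_{\widehat\omega_z}(t/h_z,\widehat v)$, and so
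\[
 \n{v}{1/2,\omega_z}^2\sim h_z\,\n{\widehat v}{1/2,\widehat\omega_z}^2
 \sim h_z\,\widehat a_z(v,v)\qquad\text{for all }v\in\VV^p_z .
\]
The last step is \eqref{eq:energy} for the finitely many screens
$\widehat\omega_z$. By Lemma~\ref{lem:patch}(ii), the forms
$a_z:=h_z\widehat a_z$ therefore satisfy \eqref{eq:between}. This is the only
property of the patch solvers used in the proof of Theorem~\ref{thm:two}.
\end{proof}

\begin{remark}
If \eqref{eq:H} fails, one can extend the sums over $\V$ in $B_1^{-1}$ and
$B_2^{-1}$ to all of $\N$. Theorems~\ref{thm:one} and~\ref{thm:two} then hold
without \eqref{eq:H}, with Proposition~\ref{prop:local} in place of
Corollary~\ref{cor:interior}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{cnx} L.~Chen, R.~H. Nochetto, J.~Xu, Optimal multilevel methods for
graded bisection grids, Numer. Math. 120 (2012) 1--34.

\bibitem{clement} Ph.~Cl\'ement, Approximation by finite element functions using
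local regularization, RAIRO Anal. Num\'er. 9 (1975) 77--84.

\bibitem{dp} F.~Dai, A.~Prymak, $L^p$-Bernstein inequalities on $C^2$-domains and
applications to discretization, arXiv:2010.06728.

\bibitem{dl} R.~A. DeVore, G.~G. Lorentz, Constructive Approximation, Springer,
Berlin, 1993.

\bibitem{dst} L.~Diening, J.~Storn, T.~Tscherpel, On the Sobolev and
$L^p$-stability of the $L^2$-projection, SIAM J. Numer. Anal. 59 (2021)
2571--2607; arXiv:2008.01801.

\bibitem{fw} R.~S. Falk, R.~Winther, The bubble transform: a new tool for
analysis of finite element methods, Found. Comput. Math. 16 (2016) 297--328.

\bibitem{fhmp} M.~Faustmann, P.~Hilbert, A.~Mira\c{c}i, D.~Praetorius, Robust
multigrid on adaptive meshes for the integral fractional Laplacian,
arXiv:2611.06577 (2026).

\bibitem{fmp} M.~Faustmann, J.~M. Melenk, M.~Parvizi, On the stability of
Scott--Zhang type operators and application to multilevel preconditioning in
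fractional diffusion, arXiv:1912.09160.

\bibitem{ffps} M.~Feischl, T.~F\"uhrer, D.~Praetorius, E.~P. Stephan, Optimal
additive Schwarz preconditioning for hypersingular integral equations on locally
refined triangulations, Calcolo 54 (2017) 367--399.

\bibitem{fmpr} T.~F\"uhrer, J.~M. Melenk, D.~Praetorius, A.~Rieder, Optimal
additive Schwarz methods for the $hp$-BEM: the hypersingular integral operator in
3D on locally refined meshes, Comput. Math. Appl. 70 (2015) 1583--1605;
arXiv:1412.2024.

\bibitem{heuer} N.~Heuer, Additive Schwarz methods for indefinite hypersingular
integral equations in $\mathbb R^3$---the $p$-version, Appl. Anal. 72 (1999)
411--437.

\bibitem{kmr} M.~Karkulik, J.~M. Melenk, A.~Rieder, Stable decompositions of
$hp$-BEM spaces and an optimal Schwarz preconditioner for the hypersingular
integral operator in 3D, ESAIM Math. Model. Numer. Anal. 54 (2020) 145--180.

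\bibitem{lz} S.~Li, W.~Zheng, Boundary-preserving $hp$ interpolation and
$p$-robust discrete harmonic extensions on tetrahedral meshes, arXiv:2606.02086
(2026).

\bibitem{mclean} W.~McLean, Strongly Elliptic Systems and Boundary Integral
Equations, Cambridge University Press, Cambridge, 2000.

\bibitem{pavarino} L.~F. Pavarino, Additive Schwarz methods for the $p$-version
finite element method, Numer. Math. 66 (1994) 493--515.

\bibitem{ss} S.~A. Sauter, C.~Schwab, Boundary Element Methods, Springer, Berlin,
2011.

\bibitem{smpz} J.~Sch\"oberl, J.~M. Melenk, C.~Pechstein, S.~Zaglmayr, Additive
Schwarz preconditioning for $p$-version triangular and tetrahedral finite
elements, IMA J. Numer. Anal. 28 (2008) 1--24.

\bibitem{stevenson} R.~Stevenson, The completion of locally refined simplicial
partitions created by bisection, Math. Comp. 77 (2008) 227--241.

\bibitem{tw} A.~Toselli, O.~Widlund, Domain Decomposition Methods---Algorithms
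and Theory, Springer, Berlin, 2005.

\bibitem{wuchen} H.~Wu, Z.~Chen, Uniform convergence of multigrid V-cycle on
adaptively refined finite element meshes for second order elliptic problems, Sci.
China Ser. A 49 (2006) 1405--1429.

\end{thebibliography}

\end{document}
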